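# Time Encoding with Many Folds per Trigger: Exact Recovery, Stability and Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo event-driven sampling (MEDS) folds a bandlimited signal with a modulo-hysteresis nonlinearity and converts the result into trigger times with an asynchronous sigma-delta modulator. The existing guarantee locates each fold to within one trigger interval, and it needs a trigger rate proportional to the dynamic range $\rho$. We show that the infinite sequence of exact trigger times determines every finite-energy bandlimited input, with all its folds, if and only if the idle trigger rate exceeds the Nyquist rate. Our main result concerns perturbed trigger times. For almost every modulator bias, every $\epsilon>0$ and all large $\rho$, a trigger rate of $\rho^{\epsilon}$ times the bandwidth gives Lipschitz stable recovery of these inputs, with a constant polynomial in $\rho$. For small perturbations, the folding times inherit this accuracy if the folding levels are crossed transversally. Some condition on the parameters is necessary: if the ratio of hysteresis to bias is rational, polynomial stability fails at $\rho^{1-\epsilon}$ times the bandwidth. The stability bound covers every reconstruction consistent with the data and the amplitude bound, but we do not give an efficient algorithm for finding one.

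## I. Introduction

A time encoder represents a signal by the instants at which a circuit switches. The asynchronous sigma-delta modulator (ASDM) is a standard example [2], and it works only for inputs within a fixed range. Florescu and Bhandari [1] removed this restriction by placing a modulo-hysteresis nonlinearity [4] before the ASDM, following the unlimited sampling principle [3]. They called the cascade modulo event-driven sampling (MEDS).

**Bottleneck in MEDS Recovery.** The main theorem of [1] finds the sign of a fold by thresholding divided differences. It estimates the folding time with an error of up to one trigger interval, even from exact data. It also needs several triggers between successive folds. For inputs of bandwidth $\Omega$ whose amplitude is $\rho$ times the modulo threshold, the sufficient conditions in [1, Lemma 3] therefore demand a trigger rate of order $\rho\Omega$.

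**Related Work.** Pointwise modulo samples determine a finite-energy bandlimited signal at any rate above Nyquist [3], [6]. Romero and Shafkulovska [7] extended this to nonuniform samples and proved stability under an energy bound. Beckmann and Jeschke [8] proved identifiability from pointwise samples of generalized hysteresis encoders. These works use the fact that a decaying signal eventually stops folding, and our Theorem 1 adapts that idea.

The stability arguments for pointwise samples use residuals that lie on a lattice. An ASDM integrates across folds, which destroys this property. The thresholding methods of [1], [4] rely instead on separated folds; see also [5] for modulo sampling with local averages. We know of no earlier stability guarantee for MEDS that allows many folds between two triggers.

**Contributions.** For finite-energy inputs and the unmodified encoder of [1], we prove the following.

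- Exact data on a half-line give the input and its folds without error, at any idle trigger rate above Nyquist. This threshold is sharp (Theorem 1).
- For nonresonant parameters and large $\rho$, recovery is polynomially stable at the rate $\rho^\epsilon\Omega$, for every $\epsilon>0$. A finite record suffices, up to a small remainder, if it begins with an unfolded segment (Theorem 2).
- If the ratio of hysteresis to bias is rational, the exponent $1$ in the rate $\rho\Omega$ is optimal for polynomial stability (Theorem 3).

**Notation.** Signals are real, and $\mathsf{PW}_\Omega$ is the space of $L^2$ functions with spectrum in $[-\Omega,\Omega]$. We write $\|F\|_I=\sup_I|F|$, $\langle v\rangle$ for the distance from $v$ to $\mathbb Z$, and $\Delta$ for the unit forward difference. The relation $A\lesssim B$ means $A=O(B)$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We use Bernstein's inequality $\|F^{(n)}\|_\infty\le\Omega^n\|F\|_\infty$ for bounded bandlimited $F$.

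**Scope and Organization.** Section II describes the encoder. Section III states the recovery results, Section IV proves them, and Section V concludes.

## II. The Modulo Event-Driven Encoder

### A. Model Description

Fix $0<h<\lambda<b$ and $\delta>0$, and put
$$\lambda_h=\lambda-h/2,\qquad b_\pm=b\pm h/2,\qquad T=2\delta/b .$$
For a continuous input $g$ vanishing at infinity, the modulo-hysteresis output is
$$x_g=g-2\lambda_h\sum_r s_r\mathbb 1_{[\tau_r,\infty)}. \tag{1}$$
It starts unfolded at $-\infty$. A fold of sign $s_r=\pm1$ occurs at each time $\tau_r$ at which the output reaches $s_r\lambda$. Thus $|x_g|\le\lambda$, and $g$ changes by at least $h$ between successive folds. Since $2\lambda_h>\lambda$, we have $x_g=g$ wherever $|g|<\lambda-h$, and hence for all large $t$ (cf. [8, Proposition 1]).

The ASDM trigger times are defined by $t_0=0$ and
$$\int_{t_k}^{t_{k+1}}\big(b+(-1)^kx_g\big)\,dt=2\delta,\qquad k\in\mathbb Z. \tag{2}$$
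We call $[t_k,t_{k+1}]$ a *cell*. The zero input gives $t_k=kT$, so $1/T$ is the idle trigger rate. For any input, the cell lengths lie between $2\delta/(b+\lambda)$ and $2\delta/(b-\lambda)$. Our input class is
$$\mathcal B(\Omega,\rho)=\{g\in\mathsf{PW}_\Omega:\|g\|_\infty\le\rho\lambda\}.$$

### B. Perturbations

**Definition 1 (Approximate Encoding).** For $0\le\sigma\le1/2$, an increasing sequence $\{t_k\}_{k\in\mathbb Z}$ is a *$\sigma$-encoding* of $g$ if, for all $k$,
$$\Big|\int_{t_k}^{t_{k+1}}\big(b+(-1)^kx_g\big)\,dt-2\delta\Big|\le2\delta\sigma. \tag{3}$$

For example, moving each true trigger time by at most $\sigma T/4$ produces a $\sigma$-encoding.

A fold at which $g$ only touches a threshold can disappear under an arbitrarily small perturbation. The next lemma excludes this case.

**Lemma 1 (Perturbation of Folds).** Let $g\in C^1$ and $f\in C^0$ vanish at infinity. Suppose $|g'|\ge v>0$ wherever $g$ is within $\eta_0\le h/2$ of $\pm\lambda+2\lambda_h\mathbb Z$. If $e=\|f-g\|_\infty<\eta_0$, then $f$ and $g$ have the same number of folds with the same signs, and corresponding folding times differ by at most $e/v$.

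*Proof.* Let $U_r\subset[\tau_r-e/v,\tau_r+e/v]$ be the interval on which $g$ moves monotonically from $g(\tau_r)-s_re$ to $g(\tau_r)+s_re$. These intervals are disjoint because $2e<h$. Outside them $|x_g|<\lambda-e$, since $g$ must cross any active threshold that it approaches within $e$.

By induction, $f$ does not fold between these intervals, and it folds in $U_r$ with sign $s_r$. It folds there only once, because $|f-g(\tau_r)|\le2e<h$ on $U_r$. ∎

## III. Recovery without Separated Folds

### A. The Case of Exact Trigger Times

Put $q_k=(-1)^k\big(2\delta-b(t_{k+1}-t_k)\big)$. Let $g_{m,n}$ be the element of $\mathsf{PW}_\Omega$ of least norm whose integral over $[t_k,t_{k+1}]$ equals $q_k$ for $m\le k\le n$. It is obtained from a finite linear system.

**Theorem 1 (Exact Recovery).** The map $g\mapsto\{t_k\}_{k\ge0}$ is injective on $\mathsf{PW}_\Omega$ if and only if $\Omega T<\pi$. In that case $\sup_n\|g_{m,n}\|_{L^2}$ is finite for all large $m$. For every $m\ge0$ for which it is finite, $g_{m,n}\to g$ in $L^2$ as $n\to\infty$. All $s_r$ and $\tau_r$ then follow exactly from (1).

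### B. The Case of Perturbed Trigger Times

Theorem 1 extrapolates from the tail of the signal and says nothing about noise. Stability depends on the arithmetic of the parameters.

**Definition 2 (Nonresonance).** The parameters $(\lambda,h,b)$ are *nonresonant* if

- (N1) $\inf_{n\ge1}n^{1+\nu}\langle nh/b\rangle>0$ for every $\nu>0$;
- (N2) $b_+/\lambda_h$ and $b_-/\lambda_h$ are irrational.

For fixed $\lambda$ and $h$, almost every $b>\lambda$ qualifies, by the Borel–Cantelli lemma. An explicit example is $(1,\tfrac12,\sqrt2)$. The following theorem is the main result.

**Theorem 2 (Stable Recovery).** Let the parameters be nonresonant, let $0<\epsilon\le1$ and $N\ge1$, and put $p=4\lceil1/\epsilon\rceil+9$. There is $\rho_0$, depending only on $\epsilon$, $N$, $h/\lambda$ and $b/\lambda$, such that the following holds whenever
$$\rho\ge\rho_0,\qquad \Omega T\le\rho^{-\epsilon},\qquad f,g\in\mathcal B(\Omega,\rho).$$

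1. If $f$ and $g$ have a common $\sigma$-encoding, then
$$\|f-g\|_\infty\le2\lambda\rho^{p}\sigma. \tag{4}$$
2. Suppose only that both satisfy (3) on the cells of a finite record $[t_0,t_L]$, and that $x_f=f$ and $x_g=g$ on $[t_0,t_0+\rho^\epsilon T]$. Then $|f-g|\le2\lambda(\rho^p\sigma+\rho^{-N})$ on $[t_0,t_L-\rho^\epsilon T]$.

The bounds do not depend on the energy, the record length or the number of folds. A single cell may contain on the order of $\rho^{1-\epsilon}$ folds.

Given a $\sigma$-encoding of $g$, choose any $\tilde g\in\mathcal B(\Omega,\rho)$ satisfying (3) for the same times. This is consistent reconstruction in the sense of [9]. Let $\tilde\tau_r$ and $\tilde s_r$ be the folding times and signs of $\tilde g$. Theorem 2 and Lemma 1 give the counterpart of [1, Theorem 1].

**Corollary 1 (Folding Times).** Assume the hypotheses of Theorem 2(1) with $f=\tilde g$. If $g$ satisfies the transversality condition of Lemma 1 and $2\lambda\rho^p\sigma<\eta_0$, then no fold is missed or added, and
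$$\tilde s_r=s_r,\qquad|\tilde\tau_r-\tau_r|\le2\lambda\rho^p\sigma/v .$$

### C. The Case of Resonant Parameters

On a steep rising input the folded signal has mean close to $h/2$, so the cell lengths alternate near $2\delta/b_+$ and $2\delta/b_-$. If $h/b$ is rational, both lengths can be whole multiples of the folding period. This resonance destroys stability.

**Theorem 3 (Resonance).**

1. Let $h/b$ be rational, $0<\epsilon\le1$ and $N\ge1$. If $\rho$ is large enough and $\Omega T\ge\rho^{-1+\epsilon}$, there are $f,g\in\mathcal B(\Omega,\rho)$ with a common $\rho^{-N}$-encoding and $\|f-g\|_\infty\ge\lambda/\rho$.
2. For all parameters there is $c>0$ such that Theorem 2(1) holds with $p=13$ for large $\rho$ and $\Omega T\le c/\rho$.

Thus the infimum of the exponents $\epsilon>0$ for which the rate $\rho^\epsilon\Omega$ gives polynomial stability is $0$ for nonresonant parameters and $1$ for rational $h/b$.

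## IV. Proofs

### A. Proof of Theorem 1

Let $\Omega T<\pi$. Since $x_g=g\to0$ for large $t$, we have $t_{k+1}-t_k\to T$, and $q_k$ is the cell integral of $g$ for all large $k$.

Suppose $F\in\mathsf{PW}_\Omega$ has integral zero over all sufficiently late cells. Then it vanishes inside each of them. By the Cartwright–Levinson theorem [10, Lecture 17], a nonzero element of $\mathsf{PW}_\Omega$ has at most $(\Omega/\pi+o(1))t$ zeros in $[0,t]$. Since $1/T>\Omega/\pi$, we get $F=0$.

The cell integrals are linearly independent functionals on $\mathsf{PW}_\Omega$, because the Fourier transform of a nonzero compactly supported step function cannot vanish on an interval. So $g_{m,n}$ exists, and $\|g_{m,n}\|_{L^2}\le\|g\|_{L^2}$ for large $m$. For $n'>n$, minimality gives
$$\|g_{m,n'}-g_{m,n}\|_{L^2}^2=\|g_{m,n'}\|_{L^2}^2-\|g_{m,n}\|_{L^2}^2 .$$
If the norms are bounded, the sequence therefore converges. Its limit has the same late cell integrals as $g$, so it equals $g$.

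If $\Omega T\ge\pi$, take a small multiple of the derivative of $\sin(\pi t/T)/(t+T)$. It lies in $\mathsf{PW}_\Omega$, never folds, and gives $t_k=kT$ for $k\ge0$, as does the zero input. ∎

### B. Normalization and Two Tools

From now on, choose units such that $2\lambda_h=1$ and $2\delta/b_++2\delta/b_-=1$. All encoder parameters are then constants, and $\lambda<1$. Put
$$\theta=\frac{2\delta}{b_+}=\frac12-\frac h{4b},\qquad\bar t_{2m}=m,\qquad\bar t_{2m+1}=m+\theta,\qquad b_k=b+(-1)^k\frac h2 .$$
Then $b_k(\bar t_{k+1}-\bar t_k)=2\delta$.

Let $P_i(v)=B_i(v-\lfloor v\rfloor)/i!$, where $B_i$ is the Bernoulli polynomial. So $P_1(v)=v-\frac12$ on $[0,1)$, and for $i\ge2$ the function $P_i$ is Lipschitz with derivative $P_{i-1}$. Also $P_2(0)=\frac1{12}$ and $P_2(\frac12)=-\frac1{24}$. While $g$ increases after an upward fold,
$$x_g=h/2+P_1(g-\lambda). \tag{5}$$

For smooth $z$ with $z'>0$, define $A_1[z]=1/z'$ and $A_{i+1}[z]=-A_i[z]'/z'$. Repeated integration by parts, as in the Euler–Maclaurin formula, gives
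$$\int_{t'}^{t''}P_1(z)\,dt=\Big[\sum_{i=1}^nP_{i+1}(z)A_i[z]\Big]_{t'}^{t''}-\int_{t'}^{t''}P_{n+1}(z)A_n[z]'\,dt. \tag{6}$$
By induction, $A_i[z]$ is a linear combination of terms $(z')^{-i}\prod_l\big(z^{(j_l+1)}/z'\big)$ with $j_l\ge1$ and $\sum j_l=i-1$. The same holds for $A_i[z]'$ with $\sum j_l=i$.

**Lemma 2 (Local Estimates).** Let $I\subset I^*$ be intervals of lengths $\asymp L$. For smooth $F$ and fixed $0\le i\le n$,
$$L^i\|F^{(i)}\|_{I^*}\lesssim\|F\|_I+L^n\|F^{(n)}\|_{I^*}. \tag{7}$$
Here $\|F\|_I$ may be replaced by the maximum of $|F|$ at $n$ points of $I^*$ with mutual distances $\asymp L$. If $L=\rho^{\epsilon/2}$ and $F$ is bounded and bandlimited to $\Omega\lesssim\rho^{-\epsilon}$, then for all fixed $i,n$,
$$L^i\|F^{(i)}\|_{I^*}\lesssim\|F\|_I+\rho^{-n}\|F\|_\infty. \tag{8}$$

*Proof.* Rescale to $L=1$. For polynomials of degree below $n$, (7) follows from Lagrange interpolation. For general $F$, subtract its Taylor polynomial. Bernstein's inequality of sufficiently high order then gives (8). ∎

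### C. Proof of Theorem 2

Put
$$u=g-f,\qquad\ell=\rho^{\epsilon/2},\qquad D=\lceil1/\epsilon\rceil+1,\qquad M(t)=\|u\|_{[t-\ell,t+\ell]} .$$
Then $p=4D+5$. Bernstein's inequality gives $\|g'\|_\infty\lesssim\rho/\ell$ and $\|g^{(D)}\|_\infty\lesssim1/\ell$. The main step shows that a small error cannot grow by the factor $\rho^{4D}$.

**Proposition 1.** Fix $N'$. Under the standing hypotheses of Theorem 2, and for large $\rho$, let $M_0>0$ satisfy
$$\max\{\rho^3\sigma,\ \rho^{-N'}\|u\|_\infty\}\le M_0,\qquad M_1:=\rho^{4D}M_0\le3/\rho. \tag{9}$$
Let $\alpha<\beta$, and suppose that $f$ and $g$ satisfy (3) on common cells covering $[\alpha-\ell,\beta+\ell]$. If $M(\alpha)\le M_0$, then $M(\beta)<M_1$.

*Proof.* Suppose there are counterexamples with $\rho\to\infty$. We pass to subsequences freely. Implied constants are independent of the counterexample and of position in time.

Shrink $J=[\alpha,\beta]$ so that $M(\alpha)=M_0\le M\le M_1=M(\beta)$ on $J$, and put $J^+=[\alpha-\ell,\beta+\ell]$. Apply (8) to $u$ and absorb its last term using (9). For $t\in J^+$ and any interval $I$ of length $\asymp\ell$ within $O(\ell)$ of $t$, we obtain
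$$\|u\|_I\asymp M(t),\qquad\|u^{(i)}\|_I\lesssim\ell^{-i}M(t),\qquad M_0\lesssim M(t)\lesssim1/\rho. \tag{10}$$
In particular, $I$ has a subinterval of length $\asymp\ell$ on which $|u|\asymp M(t)$.

**Step 1: The input is not slow.** There is $a_0>0$, depending only on the encoder, with the following property. For each fixed $c>0$ and large $\rho$, every interval $I\subset J^+$ of length $c\ell$ satisfies $\|g'\|_I\ge a_0$.

Otherwise $|f'|,|g'|\le2a_0$ on $I$. If $a_0$ is small enough, three consecutive cells in $I$ contain at most one fold of each input. Take three such cells on which $|u|\asymp M$. On one of them neither input folds, so $x_g-x_f$ is $u$ minus a fixed integer. Since $|u|<1/2$, its integral has modulus $\gtrsim M_0$. But (3) makes this integral $O(\sigma)$, contrary to (9).

**Step 2: An almost conserved quantity.** Call an interval in $J^+$ *regular* if, at each of its points and for every fixed $i$,
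$$|g'|\gtrsim1,\qquad|g^{(i+1)}|\lesssim\ell^{-i}|g'|.$$
Its length is $O(\rho)$. Replacing $(f,g,t_k)$ by $(-f,-g,t_{k+1})$ preserves (3), so we may assume $g'>0$ on it. After an initial segment of length $O(1)$, which we discard, (5) holds for both inputs. Put $y=g-\lambda$ and
$$W=\frac{P_2(y)-P_2(y-u)}{y'} .$$

The form of $A_i$ gives $|A_i[y]|\lesssim(y')^{-i}\ell^{1-i}$ and $|A_i[y]'|\lesssim(\ell y')^{-i}$. By (10), replacing $y$ by $y-u$ changes either quantity by $O(M/(\ell y'))$ times its bound.

Subtract (6) for $y-u$ from (6) for $y$, between triggers $t_j<t_k$, with $n$ fixed so that $\ell^n\ge\rho^3$. The left side is $O(\rho\sigma)$ by (3). The boundary expression is $W+O(M/(\ell y'^2))$, and the remainder is $O(\rho\ell^{-n}\max M)$. Hence
$$|W(t_k)-W(t_j)|\lesssim\frac{M(t_j)}{\ell y'(t_j)^2}+\frac{M(t_k)}{\ell y'(t_k)^2}+\rho^{-2}\max_{[t_j,t_k]}M. \tag{11}$$

Where $u\ne0$, write $W=\mu u/y'$. Then $\mu\in[-\frac12,\frac12]$ is the mean of $P_1$ between $y-u$ and $y$. That segment either contains an integer or lies in one linear piece of $P_1$, so
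$$\langle y\rangle\le|u|\qquad\text{or}\qquad\langle y-\mu-\tfrac12\rangle\le|u|. \tag{12}$$

**Step 3: Derivatives of the input lie near a lattice.** Call a regular interval *good* if its length is $\asymp\ell$ and $|u|\asymp M$ on it. Every window $[t-\ell,t+\ell]$ with $t\in J$ contains one. Indeed, first restrict to an interval on which $|u|\asymp M$. By Step 1 and (8) for $g'$, a subinterval of length $\asymp\ell$ next to the maximum of $|g'|$ is regular.

A *block* consists of $2K$ consecutive cells in the middle third of a good interval, starting at an even index. Here $K$ is a sufficiently large constant depending on $\epsilon$. Relabel and translate so that the block starts at $t_0=0$, and put
$$a=y'(0),\qquad\eta=\frac1{\ell a},\qquad\xi_k=t_k-\bar t_k .$$
Note that $\rho^{-1}\lesssim\eta\lesssim1/\ell$ and $\sigma\lesssim\rho^{-2}\lesssim\eta/a$. Equations (3), (5) and (6) with $n=2$ give
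$$\xi_{k+1}-\xi_k=-\frac{(-1)^k}{b_k}\Big[\frac{P_2(y)}{y'}\Big]_{t_k}^{t_{k+1}}+O(\eta/a). \tag{13}$$
Thus $\xi_k=O(1/a)$, and Taylor's formula yields
$$y(t_k)=y(\bar t_k)+y'(\bar t_k)\xi_k+O(\eta). \tag{14}$$
Put $\Psi_k(v)=v+(-1)^kP_2(v)/b_k$. Since $y'=a(1+O(1/\ell))$ near the block, (13) and (14) imply
$$y(\bar t_{k+1})-y(\bar t_k)=\Psi_k(y(t_{k+1}))-\Psi_k(y(t_k))+O(1/\ell). \tag{15}$$

On the block, $u/y'$ varies by a factor $1+O(1/\ell)$. So (11) gives $\mu(t_k)=\mu(0)+O(1/\ell)$. By (12), each $y(t_k)$ is within $O(1/\ell)$ of $0$ or of $\gamma=\mu(0)+\frac12$, modulo one. By (15), each $y(m+\theta)-y(m)$ with $0\le m<K$ is then within $O(1/\ell)$ of one of
$$0,\qquad\pm\big(\Psi_0(\gamma)-\Psi_0(0)\big)\pmod 1 .$$

Van der Waerden's theorem [11] says that, for $K$ large enough, every three-colouring of $\{0,\dots,K-1\}$ has a monochromatic arithmetic progression of length $D$. Colour $m$ by the value above, and let $j\le K$ be the step of such a progression. For $2\le i<D$, the difference of order $i-1$ of $y(m+\theta)-y(m)$ along it is within $O(1/\ell)$ of an integer. By the mean value theorem, this difference equals $\theta j^{i-1}y^{(i)}(t)$ for some $t\in[0,K]$.

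Consequently, within $O(1)$ of each block, $g^{(i)}$ comes within $O(1/\ell)$ of the fixed lattice $\Lambda=\theta^{-1}(K!)^{-D}\mathbb Z$. Since $\Lambda=-\Lambda$, this holds for either sign of $g'$.

**Step 4: The error grows on one regular interval.** Suppose $|g^{(i+1)}|\lesssim1/\ell$ on $J^+$, where $2\le i<D$. By Step 3 and continuity, $g^{(i)}$ is within $O(1/\ell)$ of a single point $v\in\Lambda$ on the middle third of each good interval. Applying (8) to $g^{(i)}-v$ extends this to the surrounding window. By continuity, the same $v$ serves on all of $J^+$.

If $v=0$, we can lower $i$ and repeat. Starting from $\|g^{(D)}\|_\infty\lesssim1/\ell$, we reach one of two cases.

*(a) $|g''|\lesssim1/\ell$ on $J^+$.* Step 1 with small $c$ gives $|g'|\ge a_0/2$ on $J$. Then (8) for $g''$ shows that $J$ is regular.

*(b) Some $g^{(i)}$ with $2\le i<D$ has no zero on $J^+$.* By Rolle's theorem, $g'g''$ has at most $2D-5$ zeros there. Remove their open $\ell$-neighbourhoods from $J$. For each remaining $t$, the function $|g'|$ is monotone on $[t-\ell,t+\ell]$, so its maximum on one half of this window is $|g'(t)|$. Step 1 and (8), applied to that half, show that the remaining intervals are regular.

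In both cases there are fewer than $2D$ regular intervals. By (10), $M$ changes by a bounded factor across each removed part. Since its total growth is $\rho^{4D}$, there is a regular interval $[\alpha',\beta']$ with
$$\max_{[\alpha',\beta']}M=M(\beta')=\rho^2M(\alpha').$$

By (10), $(\beta'-\alpha')/\ell\to\infty$. Fix a block in $[\beta'-\ell,\beta']$ for the rest of the proof. Apply (11) with $t_j$ near $\alpha'$ and $t_k$ in this block. Since $|W(t_j)|\lesssim M(\alpha')$, we get $|W(t_k)|\lesssim M(\beta')\eta/a$, that is, $\mu(t_k)=O(\eta)$. Now (12) gives
$$y(t_k)=Y_k+O(\eta),\qquad Y_k\in\tfrac12\mathbb Z. \tag{16}$$
It remains to show that nonresonance forbids (16).

**Step 5: The half-integers follow two polynomials.** Let $e_k\in\{0,1\}$ be the parity of $2Y_k$. Then $P_2(Y_k)=\frac1{12}-\frac{e_k}8$, and (15) becomes
$$y(\bar t_{k+1})-y(\bar t_k)=Y_{k+1}-Y_k-\frac{(-1)^k(e_{k+1}-e_k)}{8b_k}+O(1/\ell). \tag{17}$$
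Take differences of order $D$ along even $k$, and separately along odd $k$. The left side becomes $O(1/\ell)$. The corresponding difference of $e_{k+1}-e_k$ is a bounded integer whose quotient by $8b_k$ approaches $\frac12\mathbb Z$. By (N2), it vanishes for large $\rho$.

Along each parity, $e_{k+1}-e_k$ is therefore a polynomial of degree below $D$ with at most three values. For $K>3D$ it is constant. Hence $e_{k+2}-e_k$ is constant, and so zero. Thus $P_2(Y_k)$ has one value $\phi_0$ for even $k$ and one value $\phi_1$ for odd $k$. Both lie in $\{\frac1{12},-\frac1{24}\}$, so
$$\phi_0+\phi_1\ne0 .$$

Adding two consecutive instances of (17) gives
$$y(\bar t_k+1)-y(\bar t_k)=Y_{k+2}-Y_k+c_*+O(1/\ell),\qquad c_*=\frac{\phi_1-\phi_0}{2\delta}.$$
The differences of order $D$ of $Y_{2m}$ and of $Y_{2m+1}$ are therefore $O(1/\ell)$. They lie in $\frac12\mathbb Z$, so they vanish. Hence
$$Y_{2m}=Q_0(m),\qquad Y_{2m+1}=Q_1(m+\theta)$$
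for polynomials $Q_0,Q_1$ of degree below $D$.

At its nodes, each function $Q_j(s)+c_*s-y(s)$ is constant up to $O(1/\ell)$, and it is $O(1)$ by (14). Its derivative of order $D$ is $O(1/\ell)$. By (7), its derivatives of orders $1,\dots,D$ are all $O(1/\ell)$ on $[0,K]$. The polynomials $V=Q_0'+c_*$ and $E=Q_1-Q_0$ thus satisfy, on $[0,K]$,
$$V=y'+O(1/\ell),\qquad \frac1V=\frac1{y'}+O(\eta/a),\qquad E=O(1),\qquad E'=O(1/\ell). \tag{18}$$

**Step 6: Eliminating the trigger times.** Put $\Xi=(Q_0-y)/y'$. By (14), (16) and (18),
$$\xi_{2m}=\Xi(m)+O(\eta/a),\qquad\xi_{2m+1}=\Xi(m+\theta)+\frac{E(m+\theta)}{V(m+\theta)}+O(\eta/a).$$
For every fixed $i$ we have $(Q_0-y)^{(i)}=O(\ell^{D-i})$ and $(1/y')^{(i)}=O(\ell^{-i}/a)$. Fix $n\ge3$ with $\ell^{n-D}\ge\rho$. Leibniz's rule then gives $\Xi^{(n)}=O(\eta/a)$. Interpolation at $m,\dots,m+n-1$ yields
$$\Xi(m+\theta)-\Xi(m)=\sum_{j=0}^{n-2}c_j\,\Delta\Xi(m+j)+O(\eta/a),$$
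where the $c_j$ depend only on $\theta$ and $n$. Exactness for $s$ and $s^2$ gives $\sum c_j=\theta$ and $\sum jc_j=-\theta(1-\theta)/2$. For $K>n+3D$ and $0\le m\le2D$, it follows that
$$\frac{E(m+\theta)}{V(m+\theta)}=\xi_{2m+1}-\xi_{2m}-\sum_jc_j\big(\xi_{2m+2j+2}-\xi_{2m+2j}\big)+O(\eta/a).$$

Insert (13), using (16) and (18) to replace $P_2(y)/y'$ at $t_k$ by $P_2(Y_k)/V(\bar t_k)$. This gives
$$E(m+\theta)=\Gamma(m)+O(\eta),\qquad\Gamma(s)=V(s+\theta)\sum_i\frac{w_i}{V(s+\bar t_i)}. \tag{19}$$
The finitely many weights $w_i$ are defined by requiring, for every function $H$,
$$\begin{aligned}2\delta\sum_iw_iH(\bar t_i)={}&\theta\big(\phi_0H(0)-\phi_1H(\theta)\big)\\&-\sum_jc_j\big(\theta\phi_0H(j)+(1-\theta)\phi_0H(j+1)-\phi_1H(j+\theta)\big).\end{aligned}$$
Along a subsequence they do not depend on $\rho$. Taking $H=1$ and $H(s)=s$ gives
$$\sum_iw_i=0,\qquad\sum_iw_i\bar t_i=-\kappa,\qquad\kappa=\frac{\theta(1-\theta)(\phi_0+\phi_1)}{4\delta}\ne0. \tag{20}$$

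**Step 7: The arithmetic contradiction.** Let $d$ be the larger of the degrees of $Q_0$ and $Q_1$, fixed along a subsequence. Since $Y_2-Y_0\gtrsim1$, we have $d\ge1$. The constant $\Delta^dE$ lies in $\frac12\mathbb Z$ and is $O(1/\ell)$, so it vanishes. Hence $\deg E<d$, and $Z=2\Delta^dQ_0$ is a nonzero integer with $|Z|\lesssim a\lesssim\rho$. Moreover,
$$2\Delta^{d-1}E(\theta)=2\Delta^{d-1}Q_1(\theta)-2\Delta^{d-1}Q_0(0)-Z\theta\equiv-Z\theta\pmod1 .$$
Since $4\langle Z\theta\rangle\ge\langle Zh/b\rangle$, condition (N1) with $\nu=\epsilon/4$ gives $|Z|\langle Z\theta\rangle\gtrsim\ell^{-1/2}$. As $|Z|\eta\lesssim1/\ell$, equation (19) implies
$$|Z|\,|\Delta^{d-1}\Gamma(0)|\gtrsim\ell^{-1/2}. \tag{21}$$
If $d=1$, then $V$ is constant and $\Gamma=0$ by (20). This contradicts (21).

Let $d\ge2$, and let $R$ be the least modulus of a complex zero of $V$. By (18), $V/a\to1$ on $[0,K]$, so $R\to\infty$. Along a subsequence,
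$$\frac{V(Rz)}{V(0)}\to v(z)=\prod_{j=1}^{d-1}(1-\omega_jz),\qquad\max_j|\omega_j|=1 .$$
By (20), $R\,\Gamma(Rz)\to\kappa v'(z)/v(z)$ uniformly on the complex disc $|z|\le\frac12$. The derivatives converge near $0$ as well, so for each fixed $i$,
$$R^{i+1}\Delta^i\Gamma(0)\to-\kappa\,i!\sum_j\omega_j^{i+1}. \tag{22}$$

Taking $i=d-1$ and using (21) gives $|Z|\gtrsim R^d\ell^{-1/2}$. The leading coefficient of $V$ is $Z/(2(d-1)!)$, so
$$a\asymp|V(0)|\gtrsim|Z|R^{d-1}\gtrsim R^{2d-1}\ell^{-1/2}.$$
Thus $\eta R^{2d-1}\lesssim\ell^{-1/2}\to0$.

For $d\le i\le2d-2$ we have $\Delta^iE=0$, so $\Delta^i\Gamma(0)=O(\eta)$ by (19). The limits in (22) therefore vanish for these $d-1$ consecutive values of $i$. This is a homogeneous Vandermonde system for the multiplicities of the distinct nonzero $\omega_j$, of which there are at most $d-1$. All these multiplicities must vanish, contrary to $\max|\omega_j|=1$. ∎

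*Proof of Theorem 2(1).* Suppose $\|u\|_\infty>\rho^p\sigma$. Put $M_1=\rho^{-2}\|u\|_\infty$ and $M_0=\rho^{-4D}M_1$. Then (9) holds with $N'=4D+2$. But $M(t)\to0$ as $t\to-\infty$, while $\max M=\|u\|_\infty>M_1$. This contradicts Proposition 1. Restoring units gives (4).

*Proof of Theorem 2(2).* We may assume $\rho^p\sigma\le2\rho$, since otherwise the claim is trivial. Put $M_0=\rho^3\sigma+\rho^{-N-4D}$. Then $M_1=\rho^{p-2}\sigma+\rho^{-N}$, and (9) holds with $N'=N+4D+2$.

On $I=[t_0,t_0+2\ell]$ neither input is folded, so each cell in $I$ contains a point where $|u|\lesssim\sigma$. By (8), for every fixed $n$,
$$\|u\|_I\lesssim\sigma+\|u'\|_I\lesssim\sigma+\ell^{-1}\|u\|_I+\rho^{-n}.$$
Thus $M(t_0+\ell)\le M_0$ for large $\rho$. Proposition 1 now gives $|u|\le M_1$ on $[t_0,t_L-\rho^\epsilon T]$. ∎

### D. Proof of Theorem 3

For part 2, take $\epsilon=1$ and $c$ so small that $\|g'\|_\infty<a_0$. Step 1 alone then proves Proposition 1, without using nonresonance. Theorem 2(1) follows as before.

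For part 1, we construct two perturbed ramps with almost the same triggers and then make them bandlimited.

**Two ramps.** Since $\theta$ is rational, there is an integer $a\ge1$ with $a\bar t_k\in\mathbb Z$ for all $k$. Put $\omega=\rho^{-1+\epsilon/2}$, and fix an integer $n>2N$. Consider
$$y_j(t)=at+\tfrac12+\omega\zeta(\omega t-j),\qquad j=0,1,$$
where $\zeta$ and each of its derivatives will be bounded uniformly in $\omega$. Then $A_i[y_j]=O(\omega^{i+1})$ for $i\ge2$, and $A_n[y_j]'=O(\omega^{n+2})$. Since $P_2(\frac12+v)=\frac{v^2}2-\frac1{24}$ for small $v$, the boundary expression in (6) at $t=\bar t_k$ equals
$$-\frac1{24a}+\frac{\omega^2}{24a^2}\Big(\zeta'+12a\zeta^2+\omega\,\mathcal R(\omega,\zeta,\dots,\zeta^{(n)})\Big). \tag{23}$$
Here $\zeta$ and its derivatives are evaluated at $\omega\bar t_k-j$. The function $\mathcal R$ is a polynomial divided by a power of $a+\omega^2\zeta'$, and it does not depend on $j$ or $k$.

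We seek $\zeta$ as a solution of $\zeta'=S(\zeta)$, where $S=\sum_{i<n}\omega^iS_i$ with polynomials $S_i$ and $S_0(\zeta)=12a(1-\zeta^2)$. Every derivative of $\zeta$ is then a polynomial in $\omega$ and $\zeta$. For $1\le i<n$, the coefficient of $\omega^i$ in the parentheses of (23) is $S_i$ plus a polynomial determined by $S_0,\dots,S_{i-1}$. Choose $S_i$ to cancel it. The parentheses then equal $12a+O(\omega^n)$ for bounded $\zeta$.

For small $\omega$, $S$ has simple zeros near $\pm1$ and is positive between them. The solution with $\zeta(0)=0$ has bounded derivatives and tends exponentially to these zeros, uniformly in $\omega$. It also satisfies $|\zeta(-1)|\gtrsim1$. By (6) and (23),
$$\int_{\bar t_k}^{\bar t_{k+1}}P_1(y_j)\,dt=O(\omega^n)\quad\text{for all }k,\qquad|y_0(0)-y_1(0)|\gtrsim\omega. \tag{24}$$

**Localization.** Choose a smooth positive function $\chi$, equal to $2+s$ on $[-1,1]$ and to $e^{-|s|}$ for large $|s|$, whose only critical point is a nondegenerate maximum of height $\pi$. Let $\psi$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. By equidistribution of the multiples of $\pi/2$, there is $L\asymp\rho$ with
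$$2aL\in\lambda+\tfrac12+\mathbb Z,\qquad\pi aL\le\rho\lambda/2,\qquad\langle\pi aL\rangle\le(1-\lambda)/2 .$$
Define
$$g_j(t)=aL\,\chi(t/L)+\omega\,\zeta(\omega t-j)\,\psi(t/L).$$

On $[-L,L]$ both functions have slope $\asymp1$ and obey (5). On $[-L/2,L/2]$ we have $g_j-\lambda\equiv y_j$ modulo one. By (24), both satisfy (3) there with $t_k=\bar t_k$ and $\sigma=O(\omega^n)$. Continue these times in both directions by solving (2) for $g_0$.

For $|t|\ge L$ the two folded outputs coincide. For $L/3\le|t|\le L$, the inputs differ by $O(e^{-c'\omega L})$ for some $c'>0$, and so do their folding times and cell integrals. We have obtained a common $O(\omega^n)$-encoding of $g_0$ and $g_1$.

**Bandlimiting.** Both $0$ and $\max g_j$ are bounded away from $\pm\lambda+\mathbb Z$. By the choice of $\chi$, each $g_j$ therefore satisfies the hypothesis of Lemma 1 with fixed $\eta_0$ and $v\gtrsim1/\rho$.

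Take a real even Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals one near $0$. Dilate it to bandwidth $\Omega$, and let $\tilde g_j$ be its convolution with $g_j$. The moments of positive order of the kernel vanish, so for each fixed $m$,
$$\|\tilde g_j-g_j\|_\infty\lesssim\Omega^{-m}\|g_j^{(m)}\|_\infty\lesssim\rho(\omega/\Omega)^m\lesssim\rho^{1-m\epsilon/2}.$$
Thus $\tilde g_j\in\mathcal B(\Omega,\rho)$ for large $\rho$.

By Lemma 1, each of the $O(\rho)$ folds moves by less than any fixed power of $1/\rho$. The cell integrals therefore also change by less than any such power. Since $\omega^n=o(\rho^{-N})$, our sequence is a common $\rho^{-N}$-encoding of $\tilde g_0$ and $\tilde g_1$. By (24), their distance is $\gtrsim\omega$, which exceeds $\lambda/\rho$ for large $\rho$. ∎

## V. Conclusions and Future Work

**Summary of Results.** For finite-energy bandlimited inputs, exact MEDS data on a half-line determine the input and its folds at every idle rate above Nyquist. For nonresonant parameters and large dynamic range, the rate $\rho^\epsilon\Omega$ suffices for polynomially stable recovery, compared with the rate of order $\rho\Omega$ in [1]. For rational $h/b$, the exponent $1$ cannot be lowered.

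**Future Work.** Three questions remain open.

1. Theorem 2 is asymptotic. We give no value for $\rho_0$ and have not optimized $p$, which sets the required timing precision.
2. The thresholding method of [1] is fast, whereas we have no efficient way to compute a consistent reconstruction at the lower rate.
3. We do not know whether a rate logarithmic in $\rho$, or independent of it, gives polynomial stability for almost all parameters.
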